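# A Sharp Threshold for Server-Side Consistency in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), unreliable links and uneven local computation pull the global model away from the intended optimum. Many remedies act only at the server and leave local training untouched, but their guarantees become exact only as the learning rate vanishes. This paper determines when a server can be exact at a fixed learning rate $\eta$, at a cost independent of the model dimension $d$. Clients cycle through their minibatches in a fixed order and stop after a varying number of steps, never fewer than $\underline T$. For $L$-smooth losses and $\underline T\ge2$, there is a sharp threshold at

$$\eta L=\sin(\pi/\underline T).$$

Below the threshold, the proposed method `FedSteer` reaches an $\epsilon$-stationary point of the true objective in $\mathcal O(\epsilon^{-2})$ expected rounds, and converges linearly under strong convexity. It needs neither link statistics nor bounded dissimilarity. At or above the threshold, one client with sufficiently many minibatches forces every randomized server to use $\Omega(d^{1/6})$ rounds, and every deterministic server $\Omega(d)$ rounds, to reach constant accuracy on a well-conditioned problem. The threshold is obtained for every curvature range, including convex and strongly convex losses.

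## I. Introduction

### A. Backgrounds

Clients in FL differ in how many local steps they complete and in how often their uploads arrive. The server may then converge to a point that is not stationary for the intended objective, which is known as *objective inconsistency* [1], [2]. Weng *et al.* [1] analyze the two effects jointly and propose `FedACS`, which compensates for both through the sampling probabilities alone.

Such a remedy is attractive because clients need no new code and no memory. However, the guarantee for `FedACS` uses a learning rate of order $1/\sqrt R$ over $R$ rounds, so each local run eventually moves the model very little. This leaves a basic question: *how much local training can a server compensate for, if it may do anything except change what the clients do?*

### B. Related Works

*1) Server-Side Corrections:* `FedNova` [2] normalizes updates by the amount of local work. `FedACS` [1] samples clients inversely to the product of local work and delivery probability. Other methods use adaptive or extrapolated server steps [3], [4], client-specific initial models [5], or extrapolation across learning rates [6]. Our method borrows client-specific initialization from [5].

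These works analyze particular rules and do not identify the limit of all server-side rules.

*2) Bias at a Fixed Learning Rate:* The fixed points of `FedAvg` [7] are generally biased [6], [8]. The trade-off between this bias and speed is studied in [9], [10], and [11] shows that a multi-step local update need not be a gradient field. `SCAFFOLD` [12], `ProxSkip` [13] and `FOCUS` [14] remove the bias by changing the clients' update.

To our knowledge, no earlier result locates the amount of local training at which such a change becomes necessary.

*3) Angles and Query Complexity:* We build on several known ideas. Angles add under composition of operators, as in scaled relative graphs [15], and a related argument gives the constant $\pi$ in the convergence condition of the Magnus series [16]. Rotations are products of positive definite matrices [17]. Krylov methods stall when the spectrum surrounds the origin [18], and random rotations reduce adaptive matrix-vector algorithms to Krylov methods [19]. Our inversion routine is an algorithmic form of the classical method of continuity.

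These tools do not directly give a lower bound in FL, because in later epochs the server sees every factor of the local map act separately.

### C. Our Contributions

- *A Limit on All Server-Side Methods:* Each local step turns a perturbation of the model by at most an explicit angle $\theta$. If a client's shortest run has total angle $\underline T\theta\ge\pi$ and its epoch is long enough, every server needs polynomially many rounds in $d$. This holds even with perfect links and a free choice of step counts (Theorem 1).
- *A Sharp Co-Design Rule:* In this setting, consistency at a dimension-free cost is possible if and only if $\underline T_m\theta_m<\pi$ for every client. Link reliability affects the cost but not the threshold (Theorem 2).
- *Exact Convergence with Unmodified Clients:* `FedSteer` is consistent everywhere below the threshold, under unknown and time-varying link failures. It uses the variation of the step counts as a source of gradient information (Theorem 3).

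## II. System Model

There are $M$ clients with weights $\omega_m>0$ that sum to one. Client $m$ holds $n_m$ minibatch losses on $\mathbb R^d$, and the objective is

$$F=\sum_{m=1}^M\omega_mF_m,\qquad F_m=\frac1{n_m}\sum_{t=1}^{n_m}f_{m,t},\qquad F^\star:=\inf F>-\infty. \tag{1}$$

*Local Update:* Given a starting model $x_0=z$, client $m$ cycles through its minibatches, as in the `FedAvg` client routine [7] with a fixed split:

$$x_t=x_{t-1}-\eta_m\nabla f_{m,t}(x_{t-1}),\qquad f_{m,t+n_m}=f_{m,t}. \tag{2}$$

Write $\Phi_{m,t}(z)=x_t$. The learning rate is fixed, and clients keep no state between runs. The case $n_m=1$ is full-batch gradient descent.

*Heterogeneous Computation and Communication:* A *poll* sends a starting model to one client. The client stops after $T$ steps, where $1\le\underline T_m\le T\le\overline T_m$, and uploads $(T,\Phi_{m,T}(z))$. The upload may be lost. The server controls neither $T$ nor the loss.

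*Server:* A server is any adaptive, possibly randomized procedure that chooses polls and outputs a model $\hat X$. It has unlimited memory and exact arithmetic. Each round contains at most one poll per client. Sampling, reweighting, server momentum and personalized initialization are all special cases. Polling one client per round is compatible with the anonymous aggregation of [1].

**Assumption 1 (Curvature).** Let $-L\le\mu<L$ and $\alpha=(L+\mu)/2$. Each map $x\mapsto\nabla f_{m,t}(x)-\alpha x$ is $\frac{L-\mu}2$-Lipschitz, and $0<\eta_mL<1$.

For twice differentiable losses, the first condition says $\mu I\preceq\nabla^2f_{m,t}\preceq LI$. The choice $\mu=-L$ is plain $L$-smoothness, and $\mu=0$ is smooth convexity.

**Assumption 2 (Dynamic Heterogeneity).** We have $\overline T_m\ge\underline T_m+n_m$. For each $t\in\{\underline T_m,\dots,\underline T_m+n_m\}$, a poll of client $m$ delivers a reply with $T=t$ with conditional probability at least $\delta_m>0$, given the past.

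The probabilities may otherwise change arbitrarily, and the server need not know $\delta_m$.

Let $X_0=0$ and $\mathcal I_m=\{\underline T_m,\dots,\underline T_m+n_m-1\}$. We measure the size of an instance by

$$V_0=4L\big(F(X_0)-F^\star\big)+2L^2\max_{m,\;t\in\mathcal I_m}\|\Phi_{m,t}(X_0)-X_0\|^2 .$$

**Definition 1.** A system with given parameters $L,\mu,\{\omega_m,\eta_m,n_m,\underline T_m,\overline T_m,\delta_m\}$ is *correctable* if the following holds. For all $\epsilon,V>0$ there is an $R$, independent of $d$, such that in every dimension some server achieves $\|\nabla F(\hat X)\|\le\epsilon$ within $R$ polls, with probability at least $3/4$, whenever Assumptions 1–2 hold and $V_0\le V$.

## III. Phenomenon of Interest

**Example 1 (Balanced Weights Are Not Enough).** Take two equally weighted full-batch clients with $F_1'(x)=Lx+1$ and $F_2'(x)=Lx/2-1$. The optimum is $0$. From there, $T$ steps move the clients by

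$$-\eta\sum_{t=0}^{T-1}(1-\eta L)^t\qquad\text{and}\qquad\eta\sum_{t=0}^{T-1}(1-\eta L/2)^t .$$

The sum is positive for every $T\ge2$. If both clients have the same link and step-count statistics, `FedACS` and `FedNova` treat them symmetrically, so the expected update at the optimum is not zero.

**Example 2 (An Exact Gradient at the Wrong Point).** Two replies to the same starting model give

$$\frac{\Phi_{m,t}(z)-\Phi_{m,t+1}(z)}{\eta_m}=\nabla f_{m,t+1}\big(\Phi_{m,t}(z)\big). \tag{3}$$

Varying step counts therefore reveal exact gradients, but only where local training ends. To obtain $\nabla F(X)$, the server must choose $z$ so that $\Phi_{m,t}(z)=X$. This is easy for short runs, because moving $z$ moves the endpoint in almost the same direction. A longer run can turn the displacement around. The threshold is the first run length at which a complete reversal is possible.

## IV. A Limit on All Server-Side Methods

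### A. The Turning Angle of Local Training

Define

$$c_m=1-\eta_m\alpha,\qquad\rho_m=\frac{\eta_m(L-\mu)}{2-\eta_m(L+\mu)}\in(0,1),\qquad\theta_m=\arcsin\rho_m. \tag{4}$$

We drop the client index when it is clear, and write $T_0=\lceil\pi/\theta\rceil$.

**Lemma 1 (Turning Angle).** For $z\ne z'$, let $\Delta_t=c^{-t}(\Phi_t(z)-\Phi_t(z'))$. Then $\|\Delta_t-\Delta_{t-1}\|\le\rho\|\Delta_{t-1}\|$, and the angle between $\Delta_t$ and $\Delta_0$ is at most $t\theta$.

*Proof.* One step is $x\mapsto cx-\eta(\nabla f_t(x)-\alpha x)$, and the second term is $c\rho$-Lipschitz. This gives the first claim. A nonzero vector $v$ and a vector within distance $\rho\|v\|$ of it form an angle of at most $\arcsin\rho$. Angles obey the triangle inequality. ∎

The quadratic loss $\frac\alpha2\|x\|^2-\frac{L-\mu}4x^\top Ax$, with $A$ symmetric and $\|A\|\le1$, satisfies Assumption 1. Its step is $x\mapsto c(I+\rho A)x$. We call such a matrix $A$ *admissible*.

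**Lemma 2 (Planar Products).**

1. For every $\varphi\in[0,\pi]$, there are admissible traceless $2\times2$ matrices $A_1,\dots,A_{T_0}$ such that $B_\varphi=(1-\rho^2)^{-T_0/2}(I+\rho A_{T_0})\cdots(I+\rho A_1)$ has eigenvalues $e^{\pm i\varphi}$.
2. There are $6T_0$ admissible $2\times2$ matrices $A_t$ with sum zero such that the product of the $I+\rho A_t$ is a positive multiple of a quarter turn.

*Proof.* See Appendix A. ∎

### B. Lower Bound for Arbitrary Servers

The main step is to construct a known point toward which no server can steer the client.

**Lemma 3 (An Unreachable Point).** There is an absolute constant $C$ with the following property. Let $n\ge21T_0$, $Q\ge2$ and $d\ge CQ^6$, and let $u\in\mathbb R^d$ be a unit vector. Call the steps $T_0<t\le n-19T_0$ of each epoch *idle*. There are random admissible matrices $A_1,\dots,A_n$, with sum zero and with $A_t=0$ on idle steps, for which the following holds.

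Let any adaptive randomized procedure choose the starts of cyclic runs $x_t=c(I+\rho A_t)x_{t-1}$ and observe every $x_t$ with $t\ge T_0$. Suppose the runs begin at most $Q$ epochs in total. Then, with probability at least $0.9$, every iterate to which an idle step is applied is at distance greater than $1/2$ from $u$.

*Proof.* See Appendix B. ∎

In the next theorem the server is given extra power. It knows the losses of all clients except client 1, and every poll of client 1 returns all iterates $x_t$ with $\underline T_1\le t\le\overline T_1$.

**Theorem 1 (Dimension Barrier).** Suppose that $\underline T_1\theta_1\ge\pi$, $n_1\ge21\lceil\pi/\theta_1\rceil$ and $\omega_1\le1/2$. Let a server poll client 1 at most $R\ge1$ times, and put $\epsilon^\star=\omega_1(L-\mu)/6000$.

1. If $d\ge C\big(R\lceil\overline T_1/n_1\rceil\big)^6$, there is an instance on which $\|\nabla F(\hat X)\|>\epsilon^\star$ with probability at least $1/3$.
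2. If the server is deterministic and $d>R(\overline T_1+1)$, there is an instance on which $\|\nabla F(\hat X)\|>\epsilon^\star$.

In both cases Assumption 1 holds, $F$ is $L/4$-strongly convex, $\|\nabla F(X_0)\|\le L$, and $V_0\le16L^2$.

*Proof.* See Appendix C. ∎

**Remark 1 (Source of the Difficulty).** These instances have condition number at most $4$. If clients returned gradients at the starting model, $\mathcal O(\log(1/\epsilon))$ rounds would suffice in any dimension. The barrier comes entirely from local training.

## V. Consistent Communication-Computation Co-Design

Theorem 1 is matched exactly by the method of Section VI.

**Theorem 2 (Sharp Threshold).** A system is correctable if

$$\underline T_m\theta_m<\pi\qquad\text{for every }m. \tag{5}$$

If $\omega_m\le1/2$ and $n_m\ge21\lceil\pi/\theta_m\rceil$ for every $m$, then (5) is also necessary.

*Proof.* Sufficiency follows from Theorem 3 below and Markov's inequality. For necessity, let the step counts and link failures be independent of the losses. The server of Theorem 1 can simulate them, so part 1 of that theorem rules out any $R$ independent of $d$. ∎

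Condition (5) always holds when $\underline T_m\le2$. For $\underline T_m\ge2$, it takes the following forms.

| Minibatch losses | Exact condition | Threshold for large $\underline T_m$ |
|---|---|---|
| $L$-smooth | $\eta_mL<\sin(\pi/\underline T_m)$ | $\eta_mL\underline T_m\approx\pi$ |
| Convex and $L$-smooth | $\frac{\eta_mL}{2-\eta_mL}<\sin(\pi/\underline T_m)$ | $\eta_mL\underline T_m\approx2\pi$ |
| Curvature in $[\mu,L]$ | $\rho_m<\sin(\pi/\underline T_m)$ | $\eta_m(L-\mu)\underline T_m\approx2\pi$ |

**Remark 2 (Comparison with Balanced Design).** The rule in [1] equalizes the product of delivery probability and local work across clients, which makes standard aggregation consistent as $\eta\to0$. Condition (5) describes the best possible server at fixed $\eta$. It involves only each client's shortest run, and it does not involve the links.

## VI. `FedSteer`: Exact Consistency Below the Threshold

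### A. Proposed Method

The server can *evaluate* $\Phi_{m,t}(z)$, for $\underline T_m\le t\le\underline T_m+n_m$, by resending $z$ until a reply with count $t$ arrives. This takes at most $1/\delta_m$ polls in expectation. Put

$$\lambda_m=\frac{\rho_m}{1-\rho_m},\qquad\Lambda_m=\frac{2(1+\underline T_m\lambda_m)}{\cos(\underline T_m\theta_m/2)}+n_m\lambda_m .$$

**Lemma 4 (Steering).** Suppose $\underline T_m\theta_m<\pi$ and $t\in\mathcal I_m$. There is a routine $z'=\mathrm{Steer}_{m,t}(z,r)$ that uses at most $2^{6\Lambda_m+4}-2$ evaluations and satisfies, for all $z,r\in\mathbb R^d$,

$$\|\Phi_{m,t}(z')-\Phi_{m,t}(z)-r\|\le\tfrac14\|r\|.$$

*Proof.* See Appendix D. ∎

`FedSteer` stores a starting model $z_{m,t}$ for each $m$ and $t\in\mathcal I_m$, initially $X_0$. Iteration $k$ has three steps.

1. Evaluate $y_{m,t}=\Phi_{m,t}(z_{m,t})$ and $y_{m,t}^+=\Phi_{m,t+1}(z_{m,t})$, and compute
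$$v_k=\sum_m\frac{\omega_m}{n_m\eta_m}\sum_{t\in\mathcal I_m}(y_{m,t}-y_{m,t}^+),\qquad e_k=\max_{m,t}\|y_{m,t}-X_k\|.$$
2. If $\|v_k\|+Le_k\le\epsilon$, output $X_k$. Otherwise set $X_{k+1}=X_k-v_k/(2L)$.
3. Replace each $z_{m,t}$ by $\mathrm{Steer}_{m,t}(z_{m,t},\,X_{k+1}-y_{m,t})$.

### B. Convergence Analysis

**Theorem 3 (Convergence of `FedSteer`).** Under Assumptions 1–2 and condition (5), `FedSteer` outputs a point with $\|\nabla F\|\le\epsilon$ within $1+7V_0/\epsilon^2$ iterations. The expected number of polls per iteration is at most

$$\sum_m\frac{n_m2^{6\Lambda_m+4}}{\delta_m}, \tag{6}$$

which depends on neither $d$ nor $\epsilon$. If moreover $\|\nabla F\|^2\ge2\nu(F-F^\star)$ for some $0<\nu\le L$, as holds for $\nu$-strongly convex $F$, then

$$F(X_k)-F^\star\le\frac{V_0}{4L}\Big(1-\frac\nu{4L}\Big)^k .$$

*Proof.* See Appendix E. ∎

**Remark 3 (Short Runs).** If $(\underline T_m+n_m)\rho_m\le1/6$, Lemma 1 gives $\|\Delta_t-\Delta_0\|\le(e^{1/6}-1)\|\Delta_0\|\le\|\Delta_0\|/5$. Then $\mathrm{Steer}_{m,t}(z,r)=z+c_m^{-t}r$ suffices, and an iteration needs only two evaluations per minibatch.

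**Remark 4 (Above the Threshold).** Each $\Phi_{m,t}$ is a bi-Lipschitz bijection, since each step is a multiple of the identity plus a smaller Lipschitz map. Searching a net around $z$ therefore steers with $e^{\mathcal O(d)}$ evaluations for any run length. The replies thus always determine $\nabla F$. What changes at the threshold is the cost of recovering it.

**Remark 5 (Scope).** The results concern a fixed, worst-case minibatch order and exact replies. They do not cover the freshly sampled gradient noise of [1]. Theorem 3 holds for every $n_m\ge1$, but Theorem 1 needs many minibatches, so necessity for full-batch clients is not proved. The constant (6) is very large for long epochs or near the threshold. Neither that constant nor the exponent $1/6$ is claimed to be optimal.

## VII. Conclusion

A server can remove objective inconsistency exactly, at a fixed learning rate and without knowing the links, provided that each client's shortest run turns perturbations by less than half a turn. From half a turn onward, for clients with enough minibatches, no server-side method achieves this at a dimension-free cost. Such a guarantee then requires changing what the clients compute or report. The corresponding limits for full-batch and randomly reshuffled local training are natural next questions.

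## Appendix A: Proof of Lemma 2

**Part 1.** Restrict the $A_t$ to planar reflections. These are admissible and traceless, and they form a connected set. The normalized product $B$ then has determinant $1$.

For $v\ne0$, the vector $(I+\rho A)v$ traces the circle of radius $\rho\|v\|$ around $v$ as $A$ ranges over the reflections. One step can therefore turn $v$ by any angle in $[-\theta,\theta]$. Let each step turn the current vector by $\pi/T_0\le\theta$. Then $B$ has a negative eigenvalue, so $\operatorname{tr}B\le-2$.

If instead all $A_t$ are equal, $B$ is positive definite and $\operatorname{tr}B\ge2$. By connectedness, the trace takes the value $2\cos\varphi$. Together with $\det B=1$, this gives the eigenvalues $e^{\pm i\varphi}$.

**Part 2.** The matrix $B_{\pi/4}$ is similar over the reals to a rotation. By polar decomposition, $B_{\pi/4}=PUP^{-1}$, where $U$ is a rotation by $\pm\pi/4$ and $P$ is positive definite with eigenvalues $p\ge1$ and $1/p$.

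Let $s=\sqrt{(1+\rho)/(1-\rho)}$. Since $\log s=\operatorname{artanh}\rho\ge\theta$, we have $s^{T_0}\ge e^\pi$. In the eigenbasis of $P$, one entry of $B_{\pi/4}$ has modulus $p^2/\sqrt2$. Hence

$$p^2\le\sqrt2\,\|B_{\pi/4}\|\le\sqrt2\,s^{T_0}\le s^{2T_0}.$$

The matrices $P^{\pm1/T_0}$ thus have eigenvalue ratio at most $s^2$. Each is therefore a positive multiple of $I+\rho A$ with $A$ admissible and traceless. Consequently $U=P^{-1}B_{\pi/4}P$ is a positive multiple of a product of $3T_0$ such factors.

Conjugation by a quarter turn fixes $U$ and negates every traceless symmetric matrix. Following the $3T_0$ factors by their conjugates gives a positive multiple of $U^2$, and the $6T_0$ matrices $A_t$ sum to zero. ∎

## Appendix B: Proof of Lemma 3

The first $T_0$ steps apply a matrix whose positive powers have trace zero, which prevents steering. Later epochs expose the factors of this matrix. Three hidden quarter turns ensure that the factors are exposed only on almost random vectors.

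Throughout, $P_W$ is the orthogonal projection onto a subspace $W$.

### Step 1: Construction

We may assume $d=2QN$ for an integer $N$, by setting $A_t=0$ on fewer than $2Q$ leftover directions orthogonal to $u$.

View $\mathbb R^d$ as $Q$-tuples of $2\times N$ matrices. Let $\mathcal A_0$ be the algebra of $Q$-tuples of $2\times2$ matrices, acting blockwise from the left. Equip it with the inner product

$$\langle a,a'\rangle=\frac1{2Q}\sum_{l=1}^Q\operatorname{tr}\big(a_{(l)}^\top a'_{(l)}\big)$$

and the corresponding norm $|a|$. Put $\varphi_l=(2l-1)\pi/(2Q)$ and $J=(B_{\varphi_1},\dots,B_{\varphi_Q})\in\mathcal A_0$. Then

$$\langle I,J^j\rangle=\frac1Q\sum_{l=1}^Q\cos(j\varphi_l)=0,\qquad1\le j\le Q. \tag{7}$$

By Lemma 2, there are admissible $D_1,\dots,D_{T_0}\in\mathcal A_0$ whose steps multiply to a positive multiple of $J$.

View $\mathbb R^d$ also as $2\times(d/2)$ matrices, and let $\mathcal A$ be the algebra of $2\times2$ matrices acting from the left. Let $O_0,O_1,O_2,O_3$ be independent Haar orthogonal matrices. An epoch has four phases.

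1. There are $T_0$ steps with matrices $O_0D_tO_0^\top$.
2. There are $n-20T_0$ idle steps.
3. For $i=1,2,3$ in turn, there are the $6T_0$ steps of Lemma 2, part 2, viewed in $\mathcal A$ and conjugated by $O_i$. Their product is a positive multiple of an orthogonal antisymmetric matrix $\sigma_i$.
4. There are $T_0$ steps with matrices $-O_0D_tO_0^\top$.

All these matrices are admissible, and they sum to zero.

Write $\tilde x=O_0^\top x$. Let $z_1,z_2,\dots$ be the iterates at which epochs begin. We discard any that is a linear combination of earlier ones, since its epoch is determined by linearity. Define

$$Y_j=\operatorname{span}\{O_0J\tilde z_l:l\le j\}.$$

Let $y_1^0,\dots,y_j^0$ be the Gram–Schmidt basis of $Y_j$, and set $y_j^i=\sigma_iy_j^{i-1}$. For each $i$, the vectors $y_1^i,y_2^i,\dots$ are orthonormal.

Idle steps are applied only to vectors in the spaces $Y_j$. Every other observed iterate lies in the span of the sets $O_i\mathcal AO_i^\top y_l^{i-1}$ or of the sets $O_0\mathcal A_0\tilde y_l^3$. The latter sets cover phase 4 and also phase 1 of the next epoch of the same run.

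### Step 2: Sampling the Rotations on Demand

A Haar matrix $O$ can be sampled as it is queried. Suppose it is already fixed on a subspace $K$, with image $S=OK$. By invariance, its restriction $K^\perp\to S^\perp$ is conditionally Haar. A *backward query* $x$ can therefore be answered by

$$O^\top x=O^\top P_Sx+\|P_{S^\perp}x\|\frac{P_{K^\perp}g}{\|P_{K^\perp}g\|}, \tag{8}$$

with a fresh $g\sim\mathcal N(0,I/d)$. A *forward query*, which asks for $Ox$, is answered symmetrically. Its answer lies in $S+\operatorname{span}(g)$.

Let $K_i,S_i$ be the current subspaces for $O_i$. The following queries determine everything observed from epoch $j$.

- **(a)** Query $O_0$ backward at $z_j$, then forward at $J\tilde z_j$.
- **(b)** For $i=1,2,3$, query $O_i$ backward at $y_j^{i-1}$. Then make at most three forward queries so that $K_i$ is again invariant under $\mathcal A$.
- **(c)** Query $O_0$ backward at $y_j^3$, then forward on a basis of $\mathcal A_0\tilde y_j^3$.

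For $i=1,2$, draw in advance the $3Q$ Gaussians reserved for forward queries to $O_i$, and let $H_i$ be their span. Put $H=\operatorname{span}(u)+H_1+H_2$. Just before (b) in epoch $j$,

$$S_i\subseteq\operatorname{span}\{y_l^{i-1}:l<j\}+H_i,\qquad i=1,2. \tag{9}$$

The space $H$ is independent of $O_0$. Given all randomness other than $O_0$, the experiment is an adaptive sequence of queries to $O_0$. We precede this sequence by backward queries on a basis of $H$, whose answers the procedure does not see.

Let $g_1,\dots,g_\kappa$, with $\kappa\le6Q+1$, be the Gaussians used for these initial queries. They span $O_0^\top H$. Let $g_j'$ and $g_j''$ be the Gaussians for the backward queries in (a) and (c). All of these vectors are independent.

Finally, with $S_i$ taken just before (b), write

$$y_j^i=\sigma_iP_{S_i}y_j^{i-1}+w_j^i,\qquad w_j^i=\sigma_iP_{S_i^\perp}y_j^{i-1}. \tag{10}$$

The first term lies in $S_i$. The second has norm at most $1$. It is orthogonal to both $S_i$ and $y_j^{i-1}$, because $\sigma_i$ is orthogonal, is antisymmetric, and preserves $S_i$.

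We obtain $w_j^i$ from the first forward query in (b). Its direction is then uniform in the orthogonal complement of $S_i+\operatorname{span}(y_j^{i-1})$, conditionally on the past, on $O_0$, and on the Gaussians reserved for the other rotations.

### Step 3: A Good Event

Call a list $\xi_1,\dots,\xi_q\in\mathbb R^d$ *$\chi$-generic* if, in each of the $Q$ blocks, the stacked $2q\times N$ matrix multiplied by $\sqrt{2Q}$ has all its $2q$ singular values in $[1-\chi,1+\chi]$. For such a list and any $a_l\in\mathcal A_0$,

$$(1-\chi)^2\sum_l|a_l|^2\le\Big\|\sum_la_l\xi_l\Big\|^2\le(1+\chi)^2\sum_l|a_l|^2 .$$

Suppose $\chi\le1/6$, and let $x=\sum_la_l\xi_l$ and $x'=\sum_la_l'\xi_l$. Polarization gives

$$\sum_l\langle a_l,a_l'\rangle=0\quad\Longrightarrow\quad|\langle x,x'\rangle|\le\frac{2\chi}{(1-\chi)^2}\|x\|\|x'\|\le3\chi\|x\|\|x'\|. \tag{11}$$

Set $\varepsilon=1/(150Q)$ and $\varepsilon_0=\varepsilon/(120Q)$. Consider the following events.

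- **(G1)** The list of all $g_l$, $g_j'$ and $g_j''$ is $\varepsilon_0$-generic.
- **(G2)** Each $g_j''$ is within $\varepsilon_0$ of its normalized projection in (8).
- **(G3)** $\|P_{H_2}h\|\le\varepsilon_0\|h\|$ for all $h\in H_1$.
- **(G4)** For all $j$, the norms $\|P_{H_2}w_j^1\|$, $\|P_{S_3}w_j^2\|$ and $\|P_{S_0}w_j^3\|$ are at most $\varepsilon_0$. Each subspace is taken at the time the vector is drawn.

An $a\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, $a\le N$, has all singular values within $(\sqrt a+s)/\sqrt N$ of $1$, except with probability $2e^{-s^2/2}$ [20, Theorem II.13]. This controls (G1). Applied to the $6Q\times d$ matrix of reserved Gaussians, it also controls (G3).

For (G2) and (G4), we use concentration of the Gaussian norm and the standard projection bound. An $\mathcal N(0,I/d)$ vector, or a uniform unit vector in a subspace of dimension at least $d/2$, has projection $\mathcal O((\sqrt{\dim W}+s)/\sqrt d)$ onto a fixed subspace $W$, except with probability $\mathcal O(e^{-s^2/2})$.

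There are $\mathcal O(Q)$ events in total, and the subspaces $K_i,S_i,H_i$ have dimension $\mathcal O(Q^2)$. Take $s$ to be a large constant times $\sqrt Q$. With probability at least $0.9$, every deviation is $\mathcal O(Q/\sqrt d)$. This is at most $\varepsilon_0$ when $d\ge CQ^6$. From now on, assume (G1)–(G4).

### Step 4: Induction over Epochs

We prove three bounds for each $j$, in the order shown:

$$\|P_Hy\|\le\varepsilon\|y\|\quad\text{for all }y\in Y_j, \tag{12}$$

$$\|P_{H_2}y_j^1\|\le\beta:=4\varepsilon^2+2\varepsilon_0, \tag{13}$$

$$\|\tilde y_j^3-g_j''\|\le16\varepsilon^2+13\varepsilon_0. \tag{14}$$

Assume that they hold for all smaller indices.

*Proof of (12).* In the list of (G1), replace $g_l''$ by $\tilde y_l^3$ for $l<j$. By (14), each scaled block matrix changes by at most $\sqrt{2Q}\sqrt Q\,(16\varepsilon^2+13\varepsilon_0)$ in Frobenius norm. The new list is therefore $\chi$-generic with

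$$\chi=23Q\varepsilon^2+19Q\varepsilon_0\le\varepsilon/3.$$

By (8) and induction over the queries (a) and (c), every vector in $K_0$ just after the backward query at $z_j$ has the form

$$\sum_{l\le\kappa}p_l(J)g_l+\sum_{l\le j}a_lg_l'+\sum_{l<j}a_l'\tilde y_l^3 .$$

Here $a_l,a_l'\in\mathcal A_0$, and the $p_l$ are real polynomials of degree less than $j$. Multiplying by $J$ shows that, for $y\in Y_j$, the vector $\tilde y$ has the same form with $p_l(0)=0$ and $\deg p_l\le Q$.

For $h\in H$, the vector $\tilde h$ is a combination of $g_1,\dots,g_\kappa$ whose coefficients are multiples of $I$. By (7), the coefficient lists of $\tilde y$ and $\tilde h$ are orthogonal. Now (11) gives (12).

*Proof of (13).* We use the elementary fact

$$|\langle x,h\rangle|\le\tfrac12\|x\|\|h\|\quad\Longrightarrow\quad\|x\|,\|h\|\le2\|x+h\|. \tag{15}$$

By (9), any $v\in S_1$ can be written as $x+h$ with $x\in Y_{j-1}$ and $h\in H_1$. Since $y_j^0\perp x$, (12) and (15) give $|\langle y_j^0,v\rangle|\le2\varepsilon\|v\|$. Hence $\|P_{S_1}y_j^0\|\le2\varepsilon$.

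Now take $v=\sigma_1P_{S_1}y_j^0\in S_1$. Its parts $x$ and $h$ have norm at most $4\varepsilon$. By (12) and (G3),

$$\|P_{H_2}v\|\le4\varepsilon^2+4\varepsilon\varepsilon_0 .$$

Adding $w_j^1$ and using (G4) gives (13).

*Proof of (14).* By (13), the projection $P_{H_2}$ has norm at most $\sqrt Q\,\beta\le1/2$ on $\operatorname{span}\{y_l^1:l\le j\}$. The same use of (9) and (15) then gives $\|P_{S_2}y_j^1\|\le2\beta$. Applying (10) and (G4) twice,

$$\|P_{S_3}y_j^2\|\le2\beta+\varepsilon_0,\qquad\|P_{S_0}y_j^3\|\le2\beta+2\varepsilon_0 .$$

Finally, (8) and (G2) give

$$\|\tilde y_j^3-g_j''\|\le2(2\beta+2\varepsilon_0)+\varepsilon_0=16\varepsilon^2+13\varepsilon_0 .$$

This completes the induction. Since $u\in H$, (12) shows that every $y\in Y_j$ satisfies $\|y-u\|\ge\sqrt{1-\varepsilon^2}>1/2$. ∎

## Appendix C: Proof of Theorem 1

We drop the index of client 1, except in $\omega_1$. The hypothesis gives $\underline T\ge T_0$.

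**Two instances.** Fix a unit vector $u$ and define

$$b(x)=\langle u,x-u\rangle\,\psi(x),\qquad\psi(x)=\big(1-4\|x-u\|^2\big)_+^2 .$$

The function $b$ is continuously differentiable, vanishes outside the ball $\|x-u\|\le1/2$, and satisfies $\nabla b(u)=u$. Inside the ball, $\|\nabla\psi\|\le8$ and $\|\nabla^2\psi\|\le32$. Thus $\|\nabla^2b\|\le2\cdot8+32/2=32$ there, and $\nabla b$ is $32$-Lipschitz.

Take admissible matrices $A_t$ that sum to zero and vanish on idle steps. For a sign $s=\pm1$, give client 1 the losses

$$f_t^s(x)=\frac\alpha2\|x\|^2-\frac{L-\mu}4x^\top A_tx+s\,\frac{L-\mu}{128}\,b(x)\,\mathbf 1\{t\text{ is idle}\}.$$

Put $\bar\alpha=\omega_1\alpha+(1-\omega_1)L\in[L/2,L]$. Give every minibatch of every other client the loss $\frac L2\|x-x^\circ\|^2$, where $x^\circ=\bar\alpha u/((1-\omega_1)L)$. Assumption 1 holds, and

$$\nabla F^s(x)=\bar\alpha(x-u)+s\gamma\nabla b(x),\qquad\gamma=\omega_1\Big(1-\frac{20T_0}n\Big)\frac{L-\mu}{128}.$$

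We have $\omega_1(L-\mu)/2688\le\gamma\le L/128$. Hence $F^s$ is strongly convex with modulus at least $\bar\alpha-32\gamma\ge L/4$. Also $\|\nabla F^s(0)\|=\bar\alpha\le L$, so $F^s(0)-\inf F^s\le2L$. Started from $0$, client 1 does not move, and the other clients move by at most $\|x^\circ\|\le2$. Thus $V_0\le16L^2$.

No point is nearly stationary for both signs. Indeed,

$$\max_s\|\nabla F^s(x)\|\ge\max\big\{\bar\alpha\|x-u\|,\ \gamma\|\nabla b(x)\|\big\}\ge\gamma/2>\epsilon^\star. \tag{16}$$

For the middle inequality, if $\|x-u\|\le1/64$ then $\|\nabla b(x)\|\ge1/2$. Otherwise $\bar\alpha\|x-u\|\ge L/128\ge\gamma$.

**Part 1.** Draw the $A_t$ from Lemma 3 with $Q=R\lceil\overline T/n\rceil\ge2$. Run the server on the instance with $s=0$. With probability at least $0.9$, no idle step is applied inside the support of $b$.

On that event, the runs for $s=+1$ and $s=-1$ with the same server randomness coincide with this run and have the same output. By (16), the two failure probabilities sum to at least $0.9$. Averaging gives a fixed sign and fixed matrices for which the failure probability is at least $0.45$.

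**Part 2.** Choose $D\ge\max\{d,CQ^6\}$, and apply Lemma 3 in $\mathbb R^D$ with a unit vector $u'$. We simulate the $d$-dimensional server against these linear runs while building a partial isometry from $\mathbb R^d$ to $\mathbb R^D$ that sends $u$ to $u'$. Whenever a starting model or a reply introduces a new direction on one side, we match it with an unused orthogonal direction on the other. At most $1+R(\overline T+1)\le d$ directions are needed.

The simulation is an adaptive procedure in $\mathbb R^D$. Fix a realization of the matrices for which the conclusion of Lemma 3 holds. Let $W$ be the span of $u'$ and all iterates, including the unobserved ones. Then $\dim W\le d$, so the inverse isometry extends to an embedding of $W$ into $\mathbb R^d$.

Transport the compressions $P_WA_t|_W$ to $\mathbb R^d$ and extend them by zero. They remain admissible, sum to zero, and vanish on idle steps. They also reproduce every run, because $x_{t-1},x_t\in W$ implies $A_tx_{t-1}\in W$. With these matrices, the server receives identical replies for $s=\pm1$. By (16), it fails for one of the two signs. ∎

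## Appendix D: Proof of Lemma 4

Drop the client index and put $\Psi_t=c^{-t}\Phi_t$. Join the maps

$$\mathrm{Id},\ \Psi_{\underline T},\ \Psi_{\underline T+1},\ \dots,\ \Psi_t$$

by straight segments. Every map $P_s$ on this path can be computed at any point with at most two evaluations.

**The path has bounded relative length.** Fix $z\ne z'$ and write $\Delta(s)=P_s(z)-P_s(z')$. We bound the relative speed $\|\Delta'(s)\|/\|\Delta(s)\|$ uniformly in $z$ and $z'$.

On the first segment, $\Delta(s)=(1-s)\Delta_0+s\Delta_{\underline T}$. Put $\ell=\underline T\lambda$. By Lemma 1, the ratio $\|\Delta_{\underline T}\|/\|\Delta_0\|$ lies in $[e^{-\ell},e^\ell]$, and the angle between the two vectors is at most $\underline T\theta<\pi$. Projecting onto their bisector gives

$$\|\Delta(s)\|\ge\cos(\underline T\theta/2)\big((1-s)\|\Delta_0\|+s\|\Delta_{\underline T}\|\big).$$

This is the only place where the threshold is used. The relative speed is therefore at most

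$$\frac1{\cos(\underline T\theta/2)}\left(\frac1{1-s+se^{-\ell}}+\frac1{s+(1-s)e^{-\ell}}\right).$$

Each fraction in parentheses integrates over $[0,1]$ to $\ell/(1-e^{-\ell})\le1+\ell$.

On each later segment, Lemma 1 bounds the relative speed by $\rho/(1-\rho)=\lambda$. The speed bounds thus have total integral at most $\Lambda$.

Cut the path into $k=\lceil6\Lambda\rceil$ pieces, each with integral at most $1/6$. Relabel their endpoints $P_0=\mathrm{Id},\dots,P_k=\Psi_t$. Write $\Delta P_j=P_j(z)-P_j(z')$. By Grönwall's inequality, for every pair $z,z'$,

$$\|\Delta P_{j+1}-\Delta P_j\|\le(e^{1/6}-1)\|\Delta P_j\|\le\tfrac15\|\Delta P_j\|. \tag{17}$$

**Recursive correction.** Let $\mathcal C_0(z,r)=z+r$. Define $\mathcal C_{j+1}(z,r)=z_2$ by

$$z_1=\mathcal C_j(z,r),\qquad r_1=r-\big(P_j(z_1)-P_j(z)\big),\qquad z_2=\mathcal C_j(z_1,r_1).$$

We claim that $\|P_j(\mathcal C_j(z,r))-P_j(z)-r\|\le\|r\|/2$ for all $j\le k$. This is clear for $j=0$. If it holds for $j$, applying it twice gives

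$$\|P_j(z_2)-P_j(z)-r\|\le\|r_1\|/2\le\|r\|/4. \tag{18}$$

For $j<k$, (17) then bounds the error for $P_{j+1}$ by $\frac14\|r\|+\frac15\cdot\frac54\|r\|=\frac12\|r\|$. This proves the claim.

Set $\mathrm{Steer}(z,r)=\mathcal C_{k+1}(z,c^{-t}r)$. Inequality (18) with $j=k$ is the required bound. The number $N_j$ of evaluations used by $\mathcal C_j$ satisfies $N_0=0$ and $N_{j+1}\le2N_j+4$. Hence $N_{k+1}\le2^{k+3}-4\le2^{6\Lambda+4}-2$. ∎

## Appendix E: Proof of Theorem 3

The steps $t+1$ with $t\in\mathcal I_m$ cover each minibatch exactly once, and all minibatch gradients are $L$-Lipschitz. By (3),

$$\|v_k-\nabla F(X_k)\|\le Le_k. \tag{19}$$

The stopping rule therefore certifies $\|\nabla F(X_k)\|\le\epsilon$.

Lemma 4 gives $e_{k+1}\le\frac14\big(e_k+\|v_k\|/(2L)\big)$, so

$$2L^2e_{k+1}^2\le\tfrac14L^2e_k^2+\tfrac1{16}\|v_k\|^2 .$$

Smoothness and (19) give

$$4LF(X_{k+1})\le4LF(X_k)-\|\nabla F(X_k)\|^2-\tfrac12\|v_k\|^2+L^2e_k^2 .$$

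Let $V_k=4L(F(X_k)-F^\star)+2L^2e_k^2$. Adding the last two inequalities yields

$$V_{k+1}\le V_k-\|\nabla F(X_k)\|^2-\tfrac34L^2e_k^2. \tag{20}$$

If iteration $k$ does not stop, then (19) and the Cauchy–Schwarz inequality give

$$\epsilon^2<\big(\|\nabla F(X_k)\|+2Le_k\big)^2\le7\Big(\|\nabla F(X_k)\|^2+\tfrac34L^2e_k^2\Big).$$

Each such iteration lowers $V_k\ge0$ by more than $\epsilon^2/7$, which proves the iteration bound.

If $\|\nabla F\|^2\ge2\nu(F-F^\star)$, then (20) gives

$$V_{k+1}\le\Big(1-\min\Big\{\frac\nu{2L},\frac38\Big\}\Big)V_k\le\Big(1-\frac\nu{4L}\Big)V_k,$$

which proves the linear rate.

Finally, each pair $(m,t)$ needs at most $2^{6\Lambda_m+4}$ evaluations per iteration, and each evaluation takes at most $1/\delta_m$ polls in conditional expectation. Summing over the pairs gives (6). ∎
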